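# Spatial Differencing across Unknown Boundaries: Identification and Exact Minimax Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A spatial difference removes a sub-location effect only if both neighbours belong to the same sub-location. This paper studies a sample selection model in which the boundaries are unobserved. Some differenced pairs straddle a boundary, these pairs change from one location to the next, and the jumps may depend arbitrarily on the regressors. We show that the slope is identified if and only if no two admissible sets of straddling pairs cover all pairs. With $J$ locations, the minimax rate is then $J^{-1/(2D)}$, where the odd integer $D$ is the polynomial degree of a partial Boolean function determined by the geography. A GMM estimator built from products of spatial differences attains this rate, and it is root-$J$ normal under a rank condition on the jumps. With at most $c$ convex sub-locations per location, $4c-2$ individuals along one road give the rate $J^{-1/(4c-2)}$. No estimator is faster, even with normal errors, and fewer individuals do not identify the slope.

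## 1 Introduction

Spatial differencing compares neighbours in order to remove unobserved local effects (Holmes, 1998; Black, 1999; Duranton, Gobillon and Overman, 2011; Druckenmiller and Hsiang, 2018). Klein and Tchuente (2020) extend it to sample selection. In their model each location consists of a few small sub-locations, and each sub-location has its own effect. They pair individuals by distance and assume that the effect is the same within every pair.

Pairing by distance is most useful when sub-locations are not recorded. But then some neighbours lie on opposite sides of a boundary. Consider the farms along a road that crosses one change of soil, at an unknown place. At most one of three disjoint pairs of adjacent farms is affected. We do not know which, and data from other roads do not tell us. If fertilizer use also changes with the soil, least squares on the differences is inconsistent. This paper asks whether the slope can still be recovered, and how fast.

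Our approach is to multiply differences. In the example, at least one of any two differenced residuals has mean zero given the effects. The two are conditionally independent, so their product has mean zero wherever the boundary lies.

We show that such products are optimal. They identify the slope whenever it is identified from the pairs, and they attain the minimax rate. That rate is always one of $J^{-1/2},J^{-1/6},J^{-1/10},\dots$, and we determine which for every pattern of admissible boundaries. The outcome errors may be heteroskedastic and non-normal. This matters because selection makes them so even when the latent errors are normal.

The paper is related to work on breaks in individual effects. Kruiniger (2008) allows individual-specific breaks that are correlated with the regressors, and shows that the within estimator is then inconsistent. Boldea, Drepper and Gan (2020) and Okui and Wang (2021) estimate breaks that many units share. Hao, Niu and Xiao (2023) use quadratic forms to estimate a noise variance without locating change points.

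It is also related to estimation with invalid comparisons. Kang, Zhang, Cai and Small (2016) use a majority rule for instruments, and Burman, Ogburn and Datta (2025) use voting against spatial confounding. Their invalid set is a fixed parameter, whereas ours is drawn again in every location. Kotekal and Gao (2024) allow a fixed fraction of Gaussian observations to have arbitrary mean shifts and find a logarithmic minimax rate. Restricting the shifts within each location turns this into a polynomial rate, without normality. We know of no earlier optimal rate for our problem.

Several ingredients are borrowed. Products handle unions of models in Vidal, Ma and Sastry (2005) and Sun, Liu and Tchetgen Tchetgen (2023). Our covering condition is the $Q^{(2)}$ condition of Hirt and Maurer (2000) from secure computation, and the notion of degree follows Nisan and Szegedy (1994). The lower bounds use moment matching, as in Cai and Low (2011) and Wu and Yang (2020). The exponent $4c-2$ also appears for finite mixtures (Heinrich and Kahn, 2018).

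Section 2 presents the model, identification, estimation and the variance estimator. Section 3 applies the results to maps, and Section 4 concludes. The longer proofs are in the Appendix.

## 2 Sample Selection Models with Unknown Boundaries

There are $J$ locations with $n$ individuals each, and we suppress the location index. Individual $i$ has selection indicator and outcome

$$d_i=1\{z_i'\beta+\theta_i+\varepsilon_i>0\},\qquad y_i=x_i'\delta+\gamma_i+\rho\varepsilon_i+v_i .$$

The outcome is observed when $d_i=1$. The effects $\theta_i$ and $\gamma_i$ include location and sub-location components and may depend on the regressors in any way. Let $\mathcal F$ be generated by the regressors and effects of the location.

**Assumption I1.** Given $\mathcal F$, the $2n$ variables $\varepsilon_i,v_i$ are independent, $\varepsilon_i\sim N(0,1)$, and $E[v_i\mid\mathcal F]=0$.

Let $\lambda=\phi/\Phi$ be the inverse Mills ratio, $W_i=(x_i',\lambda(z_i'\beta))'$ and $\vartheta=(\delta',\rho)'$. Given $\mathcal F$ and $d=(d_1,\dots,d_n)$, the observed outcomes are independent with means $W_i'\vartheta+\alpha_i$, where

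$$\alpha_i=\gamma_i+\rho\{\lambda(z_i'\beta+\theta_i)-\lambda(z_i'\beta)\}.$$

Fix $m$ disjoint pairs of individuals, indexed by $[m]=\{1,\dots,m\}$. Let $\Delta_a$ denote the difference within pair $a$, and let $T$ indicate that all $2m$ members are selected. Put $g_a=\Delta_a\alpha$, and call pair $a$ *cut* if $g_a\ne0$. The assumptions of Klein and Tchuente imply that no pair is cut. We replace this by the following.

**Assumption I2.** The set of cut pairs belongs almost surely to a known nonempty family $\mathcal C$ of subsets of $[m]$ that is closed under taking subsets.

A pair within one sub-location is uncut in two leading cases. The first is $\theta\equiv0$, with arbitrary outcome effects. The second is that $z_i$ is constant within the location, with both effects arbitrary. In the second case the Mills ratio column is dropped and $\vartheta=\delta$. A pair whose selection effect fails to difference out simply counts as cut.

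**Assumption I3.** For constants $K\ge1$ and $\kappa>0$, the quantities $|x_i|$, $|z_i|$, $|\beta|$, $|g_a|$ and $E[v_i^2\mid\mathcal F]$ are at most $K$, and

$$E\Big[T\prod_{a=1}^m(\Delta_aW'h)^2\Big]\ge\kappa|h|^{2m}\quad\text{for all }h.$$

For $m=1$ the last inequality is the usual rank condition.

### 2.1 Identification via Products of Spatial Differences

Let $R_a(b)=\Delta_ay-\Delta_aW'b$. For each $S\subset[m]$ with $S\notin\mathcal C$, define

$$Q_S=\bigotimes_{a\in S}\Delta_aW\ \otimes\ \bigotimes_{a\notin S}(\Delta_aW\otimes\Delta_aW),\qquad \psi_S(b)=T\,Q_S\prod_{a\in S}R_a(b).$$

Stack the $\psi_S$ into $\psi$, and let $G(b)=E\psi(b)$. With one pair that is never cut, $G(b)=0$ is the normal equation of the usual differenced regression.

Let $\mathcal A=\{u\in\mathbb R^m:\operatorname{supp}u\in\mathcal C\}$, and let $\mathbf 1$ be the vector of ones. A polynomial is *multilinear* if it has degree at most one in each variable. A *separator* is a multilinear polynomial equal to $0$ on $\mathcal A$ and to $1$ on $\mathbf 1+\mathcal A$. Define

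$$D=\text{the smallest degree of a separator.}$$

By multilinearity, it suffices to impose these values at the points of $\{0,1\}^m$ in the two sets. Thus $D$ is the degree of a partial Boolean function and can be found by solving linear equations.

**Theorem 1.** *Let $\beta$ be given.*

*(i) Suppose that no two sets in $\mathcal C$ have union $[m]$. Then $D\le m$. Under I1–I3, $G(\vartheta)=0$ and*

$$|G(b)|\ge\kappa_1\min\{|b-\vartheta|,\ |b-\vartheta|^D\}\quad\text{for all }b,\tag{1}$$

*where $\kappa_1>0$ depends only on $\kappa$ and $\mathcal C$. In particular, $\vartheta$ is identified.*

*(ii) If two sets in $\mathcal C$ have union $[m]$, any two values of $\delta$ are observationally equivalent for suitable bounded effects.*

**Proof of Theorem 1.** (i) Consider

$$f(u)=\sum_{S\notin\mathcal C}\ \prod_{a\in S}u_a\prod_{a\notin S}(1-u_a).$$

It vanishes on $\mathcal A$, because no $S\notin\mathcal C$ is contained in a set of $\mathcal C$. The polynomial $1-f$ is the same sum taken over $S\in\mathcal C$. For such $S$ the complement is not in $\mathcal C$, so $1-f$ vanishes on $\mathbf 1+\mathcal A$. Hence $f$ is a separator and $D\le m$.

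Put $h=b-\vartheta$ and $t_a=\Delta_aW'h$. On $\{T=1\}$, conditional independence gives

$$E\Big[\prod_{a\in S}R_a(b)\Bigm|\mathcal F,d\Big]=\prod_{a\in S}(g_a-t_a).\tag{2}$$

Every $S\notin\mathcal C$ contains an uncut pair, so $G(\vartheta)=0$.

Now let $f$ be a separator of degree $D$, and write $1-f(u)=\sum_Sf_S\prod_{a\in S}(u_a-1)$. Since this vanishes on $\mathbf 1+\mathcal A$, we have $f_S=0$ for $S\in\mathcal C$. The remaining sets satisfy $1\le|S|\le D$. If all $t_a\neq0$, the point $u=(g_a/t_a)_a$ lies in $\mathcal A$. Evaluating there and multiplying by $\prod_at_a^2$ gives

$$\prod_at_a^2=\sum_Sf_S\prod_{a\in S}t_a(g_a-t_a)\prod_{a\notin S}t_a^2 .$$

By continuity this identity holds for all $t$. Multiply by $T$, take expectations, and use (2) and I3:

$$\kappa|h|^{2m}\le\sum_Sf_S\,G_S(b)'h^{\otimes(2m-|S|)}\le|G(b)|\sum_S|f_S|\,|h|^{2m-|S|}.$$

This proves (1).

(ii) There is a set $C\in\mathcal C$ whose complement is also in $\mathcal C$. Take $\theta\equiv0$, slope $\delta$, and $g_a=\Delta_ax'h\,1\{a\in C\}$. The slope $\delta+h$ with effects $\gamma_i-x_i'h$ produces the same data, and its cut pairs lie in the complement of $C$. ∎

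### 2.2 Estimation and Asymptotic Properties

The procedure has two steps.

- **Step 1.** Obtain an estimate $\hat\beta$ and use it to construct $W_i$.
- **Step 2.** Let $\hat G(b)$ be the average of $\psi(b)$ over locations. Choose $\hat\vartheta$ to minimize $|\hat G(b)|$ over $b\in B$.

It requires no bandwidth and no estimate of the boundaries.

**Assumption E1.** Locations are independent and identically distributed. The parameter $\vartheta$ lies in a known compact set $B$ whose interior contains the origin.

**Assumption E2.** $\hat\beta-\beta=O_p(J^{-1/2})$.

When $\theta\equiv0$ and the selection regressors have full rank, the pooled probit satisfies E2. In the second leading case Step 1 is not needed. Let $\mathcal M$ be the class of structures satisfying I1–I3 and E1 for given $K,\kappa,B$ and $\mathcal C$.

**Theorem 2.** *Suppose that no two sets in $\mathcal C$ have union $[m]$.*

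*(i) $\hat\vartheta-\vartheta=O_p(J^{-1/(2D)})$, uniformly over any subclass of $\mathcal M$ on which E2 holds uniformly.*

*(ii) Suppose that $\mathcal M$ contains a structure with $\theta\equiv0$. There is $\epsilon>0$ such that, for all large $J$ and every estimator $\tilde\delta$,*

$$\sup_{\mathcal M}P\big(|\tilde\delta-\delta|\ge\epsilon J^{-1/(2D)}\big)\ge\tfrac14 .\tag{3}$$

*This remains true if $\beta$ is known and $\theta\equiv0$ is imposed.*

*(iii) $D$ is odd, and $D=1$ if and only if some pair belongs to no set of $\mathcal C$. If $\mathcal C=\{C:|C|\le s\}$ and $m\ge2s+1$, then $D=2s+1$.*

**Proof of Theorem 2.** See the Appendix.

Thus, once every pair might be cut, no estimator is uniformly faster than $J^{-1/6}$. The rate does not depend only on the number of cuts. For example, let $m=4$ and let the maximal sets of $\mathcal C$ be $\{1\},\{2,3\},\{2,4\},\{3,4\}$. Half of the pairs may be cut, yet $D=3$, since $D$ is odd and $1<D\le4$.

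### 2.3 Estimator of Variance

The slow rate in Theorem 2 comes from small jumps. Pronounced jumps can restore standard inference. Let $\Gamma=E[\partial\psi/\partial b']$ and $H=E[\partial\psi/\partial\beta']$, both evaluated at the true values.

**Theorem 3.** *Fix a structure in $\mathcal M$ under the covering condition of Theorem 2. Suppose that $\vartheta$ is interior to $B$ and $\Gamma$ has full column rank. Suppose also that $\sqrt J(\hat\beta-\beta)=J^{-1/2}\sum_j\varphi_j+o_p(1)$, where $\varphi_j$ is a function of the data in location $j$ with mean zero and finite variance. Then*

$$\sqrt J(\hat\vartheta-\vartheta)\to^dN\big(0,\ (\Gamma'\Gamma)^{-1}\Gamma'\Sigma\Gamma(\Gamma'\Gamma)^{-1}\big),\qquad\Sigma=\operatorname{Var}(\psi_j+H\varphi_j).$$

*The sample analogue of this variance is consistent if $J^{-1}\sum_j|\hat\varphi_j-\varphi_j|^2\to^p0$.*

**Proof of Theorem 3.** The estimator is consistent by Theorem 2. Near the true $(\vartheta,\beta)$, the function $\psi$ and its continuous first derivatives are bounded by a constant times $T\prod_a(1+|\Delta_ay|)$. This variable is square integrable by I3 and conditional independence. A mean value expansion and the uniform law of large numbers give

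$$\sqrt J\hat G(\hat\vartheta)=J^{-1/2}\sum_j(\psi_j+H\varphi_j)+(\Gamma+o_p(1))\sqrt J(\hat\vartheta-\vartheta)+o_p(1).$$

The first-order condition is $(\Gamma+o_p(1))'\hat G(\hat\vartheta)=0$, so the central limit theorem gives the limit. The same envelope gives consistency of the sample analogues of $\Gamma$, $H$ and $\Sigma$. ∎

To interpret the rank condition, take three pairs with at most one cut, a scalar regressor, and no Mills ratio column. Let $\omega=E[T\prod_a(\Delta_ax)^2]$ and

$$\mu_a=\omega^{-1}E\Big[T\,\Delta_ax\,g_a\prod_{a'\ne a}(\Delta_{a'}x)^2\Big].$$

This is the asymptotic bias of a weighted least squares regression on pair $a$. The entry of $\Gamma$ for $S=\{a,a'\}$ is $-\omega(\mu_a+\mu_{a'})$. Hence the rank condition holds exactly when at least one of the three regressions is biased.

This case also has a closed form. Let $M_k$ be the average of $\omega^{-1}E[TQ_S\prod_{a\in S}\Delta_ay]$ over all sets $S$ of size $k$, and let $\bar\mu$ be the average of the $\mu_a$. Then $M_k=\delta^k+k\delta^{k-1}\bar\mu$, so

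$$\delta=M_1-\sqrt[3]{(M_3-3M_1M_2+2M_1^3)/2}.$$

The cube root is the source of the rate $J^{-1/6}$.

## 3 Application to Maps

The lower bound in Theorem 2 uses only the information that certain pairs are uncut. A map carries more information, since effects are constant on whole sub-locations. One might therefore hope to gain from overlapping differences or additional individuals. We now show that, for convex sub-locations, nothing improves on disjoint pairs along a road.

**Assumption I4.** The individuals occupy $n$ distinct known points of a Euclidean space. Each location is divided into at most $c$ convex sub-locations, where $c\ge2$, and $\alpha_i$ is constant on each. The division is unobserved, varies across locations, and may depend on the regressors.

**Theorem 4.** *Consider the model under I1 and I4.*

*(i) Suppose that $4c-2$ individuals are collinear, and pair them consecutively. Then I2 holds with $D=2c-1$. Under I3, E1 and E2, $\hat\vartheta-\vartheta=O_p(J^{-1/(4c-2)})$, uniformly as in Theorem 2.*

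*(ii) For any $n$, any positions and any distribution of bounded regressors, the lower bound (3) holds in this model with $D=2c-1$. It holds even if $\theta\equiv0$, $\beta$ and $\rho$ are known, and the $v_i$ are independent standard normal variables.*

*(iii) Suppose that $n\le4c-3$ and the regressors take finitely many values. For any positions, any two values of $\delta$ are observationally equivalent for suitable bounded effects and bounded errors $v_i$.*

**Proof of Theorem 4.** A line meets the sub-locations in at most $c$ intervals, so at most $c-1$ of the $2c-1$ pairs are cut. Part (i) follows from Theorem 2. Parts (ii) and (iii) are proved in the Appendix.

Unlike part (ii), part (iii) uses the heteroskedasticity permitted by I1.

Theorem 2 also gives attainable rates for other maps.

1. **Minimum size.** Suppose that every sub-location on a road contains at least five consecutive individuals. Among six consecutive individuals, at most one of the three pairs is cut. The rate $J^{-1/6}$ is attained however many sub-locations there are.

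2. **Straight boundaries, arbitrary positions.** Suppose that the boundaries lie on $\ell$ unknown lines that avoid the individuals. Any $2m$ points in the plane can be paired so that each such line separates at most $K_0\sqrt m$ pairs, where $K_0$ is an absolute constant (Chazelle and Welzl, 1989). Fewer than half of the pairs are cut once $m>4K_0^2\ell^2$. Thus $O(\ell^2)$ individuals suffice, wherever they live. This order cannot be improved, since $2k$ lines isolate every point of a $(k+1)\times(k+1)$ grid.

Some geographical restriction is indispensable. Suppose that there are only two sub-locations, but membership is arbitrary. Let the $\gamma_i\in\{-A,A\}$ be conditionally independent with means $x_i'h$. The same data arise from slope $\delta+h$, no effects, and errors $v_i+\gamma_i-x_i'h$. Identification then fails for every $n$.

## 4 Conclusion

Spatial differencing can be made valid without observing sub-location boundaries, provided that geography limits which pairs can be cut together. A covering condition decides identification, and the degree of a Boolean function gives the exact minimax rate. Products of differenced residuals attain that rate, and for convex sub-locations along a road they are optimal among all procedures.

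We have taken the family $\mathcal C$ and a root-$J$ first step as given. The estimator is rate-optimal, but we make no claim about its efficiency or its small-sample performance.

## Appendix

We begin with two lemmas and a standard testing bound.

**Lemma 1.** *Let $V$ be a finite-dimensional space of functions containing the constants, and let $A,A'$ be nonempty sets. Suppose that every $f\in V$ with $f\ge0$ on $A$ and $f\le0$ on $A'$ vanishes on $A\cup A'$. Then there are finitely supported probability measures on $A$ and on $A'$ that give the same expectation to every $f\in V$.*

*Proof.* Map each point to its evaluation functional in $V^*$. If the convex hulls of the two images were disjoint, a hyperplane would separate them without containing both (Rockafellar, 1970, Theorem 11.3). After subtracting a constant, this gives an $f$ that contradicts the hypothesis. ∎

Let $Z_s$ denote the vectors with at most $s$ nonzero coordinates, in any finite dimension.

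**Lemma 2.** *If a polynomial $p$ of degree at most $2s$ satisfies $p\ge0$ on $Z_s$ and $p\le0$ on $\mathbf 1+Z_s$, then it vanishes on both sets.*

*Proof.* We use induction on $s$. The claim is immediate if $s=0$ or the dimension is zero. Otherwise write $p=\sum_kp_k(u_{-1})u_1^k$. Suppose that some $p_k$ with $k\ge1$ is not identically zero on $Z_{s-1}\cup(\mathbf 1+Z_{s-1})$, and take the largest such $k$.

For $u_{-1}$ in either set, we may let $u_1\to\pm\infty$ in the corresponding inequality. If $k$ is odd, this forces $p_k=0$ on both sets. If $k$ is even, then $p_k\ge0$ on $Z_{s-1}$, $p_k\le0$ on $\mathbf 1+Z_{s-1}$, and $\deg p_k\le2s-2$. By induction $p_k$ again vanishes on both sets. Either case is a contradiction.

The same argument applies to each coordinate. Changing coordinates one at a time, we obtain $p=p(0)$ on $Z_s$ and $p=p(\mathbf 1)$ on $\mathbf 1+Z_s$.

We finish by symmetrization, as in Minsky and Papert (1969). Let $q(\tau)$ be the expectation of $p$ at independent Bernoulli$(\tau)$ coordinates. It is a polynomial of degree at most $2s$, with

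$$q(\tau)-p(0)=O(\tau^{s+1}),\qquad q(\tau)-p(\mathbf 1)=O((1-\tau)^{s+1}).$$

So $q'$ has zeros of order at least $s$ at both $0$ and $1$, and must vanish identically. Hence $p(0)=p(\mathbf 1)$, and the sign conditions make both zero. ∎

**Testing bound.** Suppose that, for all small $h$ in a fixed direction, two structures have slopes differing by $h$, and their one-location laws have $\chi^2$ divergence $O(|h|^{2D})$. Take $|h|=2\epsilon J^{-1/(2D)}$. The divergence between the two samples is at most $\exp\{O(\epsilon^{2D})\}-1$. For small $\epsilon$ their total variation distance is therefore at most $1/2$, which implies (3).

### Proof of Theorem 2

(i) At the true $\beta$, $\psi(b)$ is a polynomial in $b$ whose coefficients have uniformly bounded second moments. Since $|\lambda'|\le1$, replacing $\beta$ by a nearby $\hat\beta$ changes $\psi(b)$ by at most a constant times $|\hat\beta-\beta|\,T\prod_a(1+|\Delta_ay|)$. Chebyshev's inequality and E2 give

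$$\sup_{b\in B}|\hat G(b)-G(b)|=O_p(J^{-1/2})$$

uniformly. Since $|\hat G(\hat\vartheta)|\le|\hat G(\vartheta)|$ and $G(\vartheta)=0$, it follows that $|G(\hat\vartheta)|=O_p(J^{-1/2})$. Now apply (1).

(ii) Let $f$ be multilinear of degree less than $D$, with $f\ge0$ on $\mathcal A$ and $f\le0$ on $\mathbf 1+\mathcal A$. A multilinear polynomial that is bounded on one side on a coordinate subspace is constant there. Thus $f=f(0)$ on $\mathcal A$ and $f=f(\mathbf 1)$ on $\mathbf 1+\mathcal A$. If these values differed, an affine transformation of $f$ would be a separator of degree less than $D$. So both are zero.

By Lemma 1, there are finitely supported random vectors $U,U'\in\mathcal A$ such that $U$ and $\mathbf 1+U'$ have the same multilinear moments of degree less than $D$. Draw them independently of the regressors.

Keep $\beta$ and the regressor distribution of the given structure, set $\theta\equiv0$ and $\rho=0$, and put $t_a=\Delta_ax'h$. The first structure has $\delta=0$ and $g_a=t_aU_a$. The second has $\delta=h$ and $g_a=t_aU_a'$. The conditional mean $\mu_a$ of $\Delta_ay$ is then $t_aU_a$ or $t_a(1+U_a')$, respectively.

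For each individual who is not the first member of a pair, set $\gamma_i=-x_i'\delta$ and $v_i=0$, so that $y_i=0$. For the first member of pair $a$, choose the error so that the outcome has conditional density $(1+3\mu_ay)/2$ on $[-1,1]$. This density has mean $\mu_a$. For small $h$, both structures belong to $\mathcal M$.

Given the regressors, the $m$ nondegenerate latent outcomes have joint density

$$2^{-m}\sum_{S\subset[m]}3^{|S|}\prod_{a\in S}y_a\ E\Big[\prod_{a\in S}\mu_a\Bigm|x\Big].$$

It is bounded away from zero for small $h$. The two versions differ only in terms with $|S|\ge D$, so their $\chi^2$ divergence is $O(|h|^{2D})$. Selection is independent of these outcomes given the regressors and has the same law in both structures. The testing bound applies.

(iii) If $f$ is a separator, so is $\{f(u)+1-f(\mathbf 1-u)\}/2$. If the degree of $f$ is even, its leading terms cancel in this average. Hence $D$ is odd.

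If pair $a$ belongs to no set of $\mathcal C$, then $u_a$ is a separator. Otherwise $\mathcal A$ contains all coordinate axes, and no affine separator exists.

Finally, let $\mathcal C=\{C:|C|\le s\}$. Theorem 1 applied to $2s+1$ of the pairs gives $D\le2s+1$. Lemma 2, applied to the negative of a separator, gives $D>2s$. ∎

### Proof of Theorem 4(ii)

Put $s=c-1$. Order the individuals by a linear functional that takes distinct values at their positions. Consecutive individuals in this order fill convex slabs. Therefore any vector of effects with at most $s$ jumps between consecutive individuals satisfies I4 when $\theta\equiv0$.

Lemmas 1 and 2 give finitely supported $U,U'\in Z_s\subset\mathbb R^{n-1}$ such that $U$ and $\mathbf 1+U'$ have the same moments of degree at most $2s$. Draw them independently of the regressors, and let $t_k=(x_{k+1}-x_k)'h$. Compare the structures

$$\delta=0,\quad\gamma_i=\sum_{k<i}t_kU_k\qquad\text{and}\qquad\delta=h,\quad\gamma_i=-x_1'h+\sum_{k<i}t_kU_k'.$$

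Reveal $\varepsilon$ and all latent outcomes, which can only increase the divergence. Given the regressors, $y-\rho\varepsilon$ is a standard normal vector plus a random mean. The two random means are the same linear function of $U$ and of $\mathbf 1+U'$, so their moments agree up to degree $2s$.

Subtract their common expectation and call the results $\nu_0,\nu_1$. Their norms are at most some $R=O(|h|)$. Let $p_0,p_1$ be the resulting mixture densities, and let $\phi_n$ be the standard normal density on $\mathbb R^n$. Jensen's inequality gives $p_0\ge e^{-R^2/2}\phi_n$. Using $\int\phi_n(y-a)\phi_n(y-b)/\phi_n(y)\,dy=e^{a'b}$, we obtain

$$\chi^2(p_1,p_0)\le e^{R^2/2}\sum_{k\ge0}\frac{|E\nu_1^{\otimes k}-E\nu_0^{\otimes k}|^2}{k!}\le4e^{R^2/2}\sum_{k>2s}\frac{R^{2k}}{k!}=O(|h|^{4s+2}).$$

The testing bound applies with $D=2s+1$. ∎

### Proof of Theorem 4(iii)

Keep the ordering above. It suffices to treat $n=4s+1$, since coordinates can be appended and later discarded. Let $\mathcal S$ be the set of $r\in\mathbb R^n$ with at most $s$ jumps.

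**Lemma 3.** *Let $n=4s+1$, $s\ge1$ and $\xi\in\mathbb R^n$. A multilinear polynomial $f$ with $f\ge0$ on $\mathcal S$ and $f\le0$ on $\xi+\mathcal S$ vanishes on both sets.*

We first deduce the theorem. For each value of the regressors, put $\xi_i=x_i'h$. Lemmas 1 and 3 give finitely supported $\gamma,\gamma'\in\mathcal S$ such that $\gamma$ and $\xi+\gamma'$ have the same multilinear moments.

Set $\theta\equiv0$. In the first structure use $(\delta,\gamma)$ and put $\mu=\gamma$. In the second use $(\delta+h,\gamma')$ and put $\mu=\xi+\gamma'$. In both, $y_i=x_i'\delta+\rho\varepsilon_i+\mu_i+v_i$. Choose $A$ larger than every $|\mu_i|$, and let the $\mu_i+v_i\in\{-A,A\}$ be conditionally independent with means $\mu_i$. Given the regressors, the sign pattern $\sigma$ has probability

$$2^{-n}E\prod_i(1+\sigma_i\mu_i/A).$$

This depends only on multilinear moments. The two structures therefore generate the same data distribution.

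*Proof of Lemma 3.* Call $\{i,i+1\}$ edge $i$. Put $u_i=r_i-r_{i+1}$, and $u^M=\prod_{i\in M}u_i$ for a set $M$ of edges. For a set $C$ of edges, let $L_C$ be the space of vectors that jump only on $C$. Its coordinates $w_0,\dots,w_{|C|}$ are the values on the successive blocks.

*Step 1: a multilinear polynomial vanishing on $\mathcal S$ is a linear combination of terms $u^Mq$, where $M$ consists of at least $s+1$ disjoint edges and $q$ is a multilinear monomial in the variables not covered by $M$.*

For $E\subset[n]$, define

$$M(E)=\{i<n:i\in E,\ i+1\notin E\},\qquad b_E=u^{M(E)}\prod_{i\in E\setminus M(E)}r_i.$$

The edges in $M(E)$ are disjoint. The lexicographically leading monomial of $b_E$ is $\prod_{i\in E}r_i$, so the $b_E$ form a basis of the multilinear polynomials.

Suppose that a combination vanishing on $\mathcal S$ contains a term with $|M(E)|\le s$. Among its terms choose $C=M(E)$ of smallest size. On $L_C$, only the terms with $M(E)=C$ survive. For each of these, $E$ meets each block in a final segment, which is determined by its size. The surviving terms thus equal $u^C$ times distinct monomials in $w$. They cannot cancel, which is a contradiction.

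*Step 2: a reduction.* Suppose that $f$ is a counterexample. Both $\mathcal S$ and $\xi+\mathcal S$ are invariant under adding multiples of $\mathbf 1$. Let $\partial$ be the derivative in the direction $\mathbf 1$, and take the largest $k$ for which $\partial^kf$ is not identically zero on their union. Letting $\tau\to\infty$ in $f(r+\tau\mathbf 1)$ shows that $\partial^kf$ is also a counterexample. We may therefore assume that $f$ is constant in the direction $\mathbf 1$ on both sets.

*Step 3: the form of $f$ on each piece.* Let $F$ be either $f$ or $-f(\xi+\cdot)$, so that $F\ge0$ on $\mathcal S$.

Suppose that $r$ has between $1$ and $s-1$ jumps, and let $i$ be the first index of its last block. Varying $r_i$ keeps $r$ in $\mathcal S$. Since $F$ is affine in $r_i$ and nonnegative, it does not change. Setting $r_i=r_{i-1}$ moves the last jump to the right or removes it. Repeating this and using Step 2, we find that $F=F(0)$ on all vectors with fewer than $s$ jumps.

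Now let $|C|=s$. Let $n_k$ be the size of block $k$, and let $e_k\in\{1,2\}$ be the number of edges of $C$ touching it. The polynomial $P=F|_{L_C}-F(0)$ is bounded below and divisible by

$$\pi=\prod_{k=1}^s(w_{k-1}-w_k).$$

Suppose that $P\ne0$. Its highest-degree homogeneous part is nonnegative and divisible by $\pi$, hence divisible by $\pi^2$. The degree of $P$ in $w_k$ is at most $n_k$, so $n_k\ge2e_k$. Since $\sum_k2e_k=4s=n-1$, there is a block $k^*$ such that

$$n_k=2e_k+1\{k=k^*\}\quad\text{for all }k.\tag{4}$$

The cofactor of $\pi^2$ is then nonnegative and of degree at most one, so it is a positive constant. Thus either $P=0$, or (4) holds and $P$ is a positive multiple of $\pi^2$ plus terms of lower degree. In both cases $\deg P\le2s$.

*Step 4: $f$ is constant on each piece.* Suppose that, for some $|C|=s$, $f$ is nonconstant on $L_C$ or on $\xi+L_C$. Then (4) holds. The parts of degree $2s$ of the two restrictions are $a\pi^2$ and $a'\pi^2$, with $a\ge0\ge a'$ and $a\ne a'$. Adding an element of $L_C$ to $\xi$ does not change these parts, so we may assume in this step that $\xi$ has no jumps on $C$.

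Write $f=f_0+f_1$, where $f_0$ collects the terms of degree at most $2s$. By Step 3, $f_1$ vanishes on $\mathcal S$. The polynomial $f_0$ has the same part of degree $2s$ on $L_C$ and on $\xi+L_C$. Hence the part of degree $2s$ of $f_1|_{\xi+L_C}$ is $(a'-a)\pi^2$.

Put $\tau_k=n_k-e_k-1$. For a polynomial $P(w)$, let $\Lambda(P)$ be the coefficient of $\prod_kw_k^{\tau_k}$ in the Laurent expansion of $P/\pi$ on $|w_0|>\dots>|w_s|>0$. Since $\sum_k\tau_k=s$, the functional $\Lambda$ depends only on the part of degree $2s$. By (4), this monomial arises in $\pi$ in exactly one way: each factor contributes the variable nearer to $k^*$. So $\Lambda(\pi^2)=\pm1$.

Next consider a term $u^Mq$ from Step 1, restricted to $\xi+L_C$. Edges in $M\cap C$ give factors of $\pi$, and edges in $M\setminus C$ give constants. Split the blocks into groups at the edges of $M\cap C$. Consider a group with $p$ blocks that contains $l$ edges of $M\setminus C$. The number of its individuals not covered by $M$ is

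$$\sum_k(n_k-e_k)+2(p-1)-2l,$$

where the sum runs over the group. After division by $\pi$, the group has $p-1$ linear factors in the denominator. Every term of the expansion therefore has degree at most $\sum_k(n_k-e_k)+p-1-2l$ in the variables of the group. The target monomial has degree $\sum_k(n_k-e_k)-p$ in those variables.

A nonzero coefficient thus requires $l\le p-1$ in every group. Summing over the $|M\cap C|+1$ groups gives $|M\setminus C|\le s-|M\cap C|$. This is impossible, because $|M|\ge s+1$. Hence $\Lambda(f_1|_{\xi+L_C})=0$ and $a=a'$, a contradiction.

*Step 5: the two constants agree.* We now have $f=f(0)$ on $\mathcal S$ and $f=f(\xi)$ on $\xi+\mathcal S$. Define $r_i=0$ for $i\le2s+1$, and $r_i=\xi_i-\xi_{2s+1}$ for $i>2s+1$. The jumps of $r$ lie among the last $2s+1$ individuals, and the jumps of $r-\xi$ lie among the first $2s+1$. Neither set of individuals contains $s+1$ disjoint edges.

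Step 1, applied to $f-f(0)$ and to $f(\xi+\cdot)-f(\xi)$, gives $f(0)=f(r)=f(\xi)$. The sign conditions force this value to be zero. So $f$ is not a counterexample. ∎
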